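# Tubal rank revealing from a near-optimal number of samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-revealing algorithms for the t-product extract the part of an $n_1\times n_2\times n_3$ tensor $\mathcal A$ that lies above a threshold $\tau$, and they begin by transforming all of its entries. This paper studies how much of $\mathcal A$ must be read. A sample may be an entry, a block of a frontal slice, or a whole frontal slice. We introduce the *load* $L_\tau$, a measure of the overlap of the Fourier-domain singular subspaces. Given bounds $L\ge\max\{1,L_\tau\}$ and $M\ge\max\{\tau,\|\mathcal A\|_2\}$, a polynomial-time algorithm recovers all Fourier slices to spectral error $\varepsilon\tau$, with probability $1-\delta$, from
$$O\big(L(\varepsilon^{-2}+J^2)\log((n_1+n_2)n_3J/\delta)\big),\qquad J=\lceil\log_2(M/(\varepsilon\tau))\rceil,$$
uniformly random samples. This reveals the numerical multi-rank, apart from singular values within $\varepsilon\tau$ of the threshold. No exact low rank, singular value gap or noise model is assumed. Under mild size conditions, the sample size is worst-case optimal up to logarithmic factors, even among adaptive algorithms. If the algorithm may choose whole frontal slices, its running time can be made polylogarithmic in $n_3$.

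## 1 Introduction

Videos, image collections and multichannel recordings are naturally stored as third-order tensors. The t-product of Kilmer and Martin [1] gives such tensors a singular value decomposition, the t-SVD. It is computed by a Fourier transform along the tubes and one matrix SVD per frequency. Randomized range finders reduce its cost when the tubal rank is known [2].

In many applications one knows a threshold rather than a rank. Liu and Gu [3] proposed an adaptive algorithm that takes a threshold $\tau$ and returns a numerical multi-rank, estimates of the singular value tubes, and an approximate tensor. Their method shortens the matrix decompositions, but it still reads and transforms the entire tensor, however simple the answer is. We ask whether the data requirement can also be governed by the complexity of the tensor at level $\tau$.

Several lines of work give partial answers. Tensor completion recovers incoherent tensors of exactly low tubal rank from random entries [4, 5]. For matrices with a nonzero tail, Hardt and Wootters [6] obtain spectral error bounds with logarithmic dependence on the condition number. Their sample size is a higher power of the rank, and they assume bounds on the individual entries of the tail.

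For a single tube, sparse Fourier transforms provide the kind of statement we want. Their $\ell_\infty/\ell_2$ guarantee holds for every signal and bounds the error at each frequency by the energy of the tail [7, 8]. These methods save nothing when all Fourier slices have comparable size, which is common at low tubal rank. Realization theory exploits the ranks of the slices, but is an algebraic method for exact data [9]. Fusion frame recovery exploits angles between subspaces, but takes the subspaces as known [10].

This paper proves a matrix-valued form of the $\ell_\infty/\ell_2$ guarantee. The number of significant frequencies is replaced by the load of Definition 2.2. There are three contributions.

- We give an algorithm that approximates any tensor to error $\varepsilon\tau$ in the tensor spectral norm, given upper bounds on its load and norm (Theorem 3.1). The number of uniform samples is linear in the load bound. The output determines the multi-rank, the singular value tubes and the tensor singular value thresholding (t-SVT), each to the corresponding accuracy (Corollary 3.1).

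- When the algorithm may choose whole frontal slices, the same accuracy is attained in time polynomial in $n_1,n_2,L,1/\varepsilon$ and logarithms of the other parameters. The sample size grows only by logarithmic factors (Theorem 3.2).

- We prove worst-case lower bounds for adaptive algorithms (Theorems 4.1 and 4.2). Under the size conditions stated there, they match the upper bound up to logarithmic factors. For whole square slices and $M=6\tau$, they match up to a constant.

The proof uses the resampling iteration of Gross [11], row and column norms like those of Chen [12], the error-halving scheme of [7, 8], and truncated matrix means as in Minsker [13]. Two further steps make these tools apply to arbitrary tensors. A convex program replaces the estimated singular subspaces by filters of small load. Residuals are then measured in a norm that *contains the expectation over the samples*, so that no bound on individual samples is needed.

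Throughout, $N=n_3$, $n=n_1+n_2$ and $e(z)=\exp(2\pi\sqrt{-1}\,z)$. The symbol $\preceq$ denotes the positive semidefinite order, and $c,C,C_0$ denote positive absolute constants. Arithmetic is exact, and a matrix SVD is counted as polynomially many operations.

## 2 Preliminaries

### 2.1 Basic definitions

Frontal slices $\mathcal X^{(t)}$ and frequencies $\omega$ are indexed by $\mathbb Z_N$. We write
$$X_\omega=\sum_t e(-\omega t/N)\,\mathcal X^{(t)},\qquad X[t]=N\mathcal X^{(t)}=\sum_\omega e(\omega t/N)X_\omega .$$
For uniformly distributed $t$, Parseval's identity reads
$$\mathbb E_t\,X[t]X[t]^H=\sum_\omega X_\omega X_\omega^H. \tag{2.1}$$

The t-product, written here as $\mathcal X\mathcal Y$, has Fourier slices $X_\omega Y_\omega$. The adjoint $\mathcal X^H$ has Fourier slices $X_\omega^H$, and the identity $\mathcal I$ has Fourier slices $I$. The tensor spectral norm is $\|\mathcal X\|_2=\max_\omega\|X_\omega\|_2$.

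The input $\mathcal A$ is real, while intermediate tensors may be complex. Entrywise conjugation preserves the spectral norm, so taking the real part of an approximation does not increase its error.

Let $k_\omega(\tau)$ be the number of singular values of $A_\omega$ exceeding $\tau$. The vector $(k_\omega(\tau))_\omega$ is the numerical multi-rank, and its largest entry is the numerical tubal rank.

**Definition 2.1** (tiles). Partition the rows into $p_1$ groups with coordinate projectors $\Pi_a$, and the columns into $p_2$ groups with coordinate projectors $\Gamma_{a'}$. Put $p=p_1p_2$. A *tile* is one of the $pN$ blocks $\Pi_a\mathcal A^{(t)}\Gamma_{a'}$.

Tiles are single entries when $p=n_1n_2$, and whole frontal slices when $p=1$. For tensors $\mathcal M$ with positive semidefinite Fourier slices of order $n_1$ or $n_2$, respectively, set
$$\phi(\mathcal M)=p\max_a\Big\|\Pi_a\Big(\sum_\omega M_\omega\Big)\Pi_a\Big\|_2,\qquad
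\psi(\mathcal M)=p\max_{a'}\Big\|\Gamma_{a'}\Big(\sum_\omega M_\omega\Big)\Gamma_{a'}\Big\|_2 .$$
Both functions are monotone in each slice.

**Definition 2.2** (load). For $\tau>0$, apply $g_\tau(x)=\min\{x/\tau^2,1\}$ as a matrix function to each Fourier slice. The *load* of $\mathcal A$ is
$$L_\tau=\max\big\{\phi(g_\tau(\mathcal A\mathcal A^H)),\ \psi(g_\tau(\mathcal A^H\mathcal A))\big\}.$$

A singular direction has weight one if its singular value $\sigma$ exceeds $\tau$, and weight $\sigma^2/\tau^2$ otherwise. The load is defined for every tensor and is nonincreasing in $\tau$. Section 4 gives examples.

**Definition 2.3** (row and column norms). For a possibly random tensor $\mathcal D$, put
$$|\mathcal D|_r=\phi(\mathbb E\,\mathcal D\mathcal D^H)^{1/2},\qquad |\mathcal D|_c=\psi(\mathbb E\,\mathcal D^H\mathcal D)^{1/2},\qquad |\mathcal D|=\max\{|\mathcal D|_r,|\mathcal D|_c\}.$$

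The quantity $|\mathcal D|_r$ is the supremum of $(p\,\mathbb E\sum_\omega\|D_\omega^Hx\|_2^2)^{1/2}$ over unit vectors $x$ supported in one row group. It therefore satisfies the triangle inequality, as does $|\cdot|_c$. For deterministic $\mathcal W$,
$$|\mathcal D\mathcal W|_r\le|\mathcal D|_r\|\mathcal W\|_2,\qquad |\mathcal W\mathcal D|_c\le\|\mathcal W\|_2|\mathcal D|_c. \tag{2.2}$$
If $M\ge\max\{\tau,\|\mathcal A\|_2\}$, then $\tau^2g_\tau(x)\le x\le M^2g_\tau(x)$ on $[0,M^2]$. Hence
$$\tau^2L_\tau\le|\mathcal A|^2\le M^2L_\tau. \tag{2.3}$$

### 2.2 Review of clipping and matrix concentration

Let $\operatorname{clip}_\lambda(V)$ be the matrix obtained by replacing each singular value $\sigma$ of $V$ with $\min\{\sigma,\lambda\}$.

**Lemma 2.1.** (i) For all vectors $x,y$,
$$|x^H(V-\operatorname{clip}_\lambda(V))y|\le\frac{\|V^Hx\|_2\|Vy\|_2}{4\lambda}.$$

(ii) If $V_1,\dots,V_q$ are independent, identically distributed $n_1\times n_2$ matrices of norm at most $\lambda$, and $0<u\le\lambda$, then
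$$\mathbb P\Big\{\Big\|\frac1q\sum_lV_l-\mathbb EV_1\Big\|_2>u\Big\}\le n\exp\Big(-\frac{qu^2}{4\lambda^2}\Big).$$

*Proof.* Write $V=\sum_i\sigma_iu_iv_i^H$. Since $(\sigma-\lambda)_+\le\sigma^2/(4\lambda)$, the left side of (i) is at most $(4\lambda)^{-1}\sum_i\sigma_i^2|x^Hu_i||v_i^Hy|$. The Cauchy–Schwarz inequality gives (i).

The matrix Bernstein inequality [14, Theorem 1.6] concerns a sum of independent centered matrices of norm at most $R$. If the row and column variance matrices of the sum have norm at most $v$, then its norm exceeds $s$ with probability at most $n\exp(-s^2/(2v+2Rs/3))$. Take $R=2\lambda$, $v=q\lambda^2$ and $s=qu$. ∎

## 3 Randomized tubal rank-revealing algorithm from sampled tiles

Let $R\mathcal D$ keep one uniformly random tile of $\mathcal D$, multiply it by $pN$, and set all other entries to zero. If the chosen tile has indices $(a,a',t)$, then
$$(R\mathcal D)_\omega=p\,e(-\omega t/N)\,\Pi_aD[t]\Gamma_{a'},\qquad \mathbb E\,R\mathcal D=\mathcal D .$$
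Let $R_b$ be the average of $b$ independent copies of $R$. Every use of $R_b$ below draws fresh tiles.

The variance of $R_b\mathcal A$ depends on the largest singular values. We reduce it by sampling a residual $\mathcal A-\mathcal X$. The tensor $\mathcal X$ is built with two filters, which play the role of projectors onto the leading singular subspaces.

**Algorithm 3.1** (tubal rank revealing from sampled tiles)

*Input:* a budget $L\ge1$, a bound $M>0$, a threshold $0\le\tau\le M$, a number of stages $J\ge1$, and $0<\delta<1$.

1. Set $\mathcal Y=0$, $b=\lceil64L\rceil$ and $q=\lceil256\log(nNJ/\delta)\rceil$.

2. For $j=0,\dots,J-1$, put $\theta=2^{-j}M$, $\eta=\max\{\theta,\tau\}$ and $b'=\lceil729L\eta^2/\theta^2\rceil$, and perform (a)–(c).

   (a) Find filters $\mathcal S,\mathcal T$ with $0\preceq S_\omega\preceq I$ and $0\preceq T_\omega\preceq I$ such that
   $$\phi(\mathcal S),\ \psi(\mathcal T)\le4L,\qquad \|(\mathcal I-\mathcal S)\mathcal Y\|_2,\ \|\mathcal Y(\mathcal I-\mathcal T)\|_2\le3\eta. \tag{3.1}$$
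   If the method of Lemma 3.2 finds none, go to step 3.

   (b) Independently for $l=1,\dots,q$, start from $\mathcal X_0=0$ and compute, for $i=0,\dots,j-1$,
   $$\mathcal Z_i=\mathcal X_i+R_b(\mathcal A-\mathcal X_i),\qquad \mathcal X_{i+1}=\mathcal Z_i-(\mathcal I-\mathcal S)\mathcal Z_i(\mathcal I-\mathcal T). \tag{3.2}$$
   Then set $\mathcal Z^l=\mathcal X_j+R_{b'}(\mathcal A-\mathcal X_j)$.

   (c) For every $\omega$, update
   $$Y_\omega\leftarrow Y_\omega+\frac1q\sum_{l=1}^q\operatorname{clip}_{2\theta}(Z^l_\omega-Y_\omega).$$

3. Replace $\mathcal Y$ by its real part. Return $\mathcal Y$, the numbers $\tilde k_\omega$ of singular values of $Y_\omega$ exceeding $\tau$, and the t-SVD truncation $\widetilde{\mathcal A}$ of $\mathcal Y$ to this multi-rank.

The sample locations do not depend on $\mathcal A$, so they can all be drawn in advance.

### 3.1 Theoretical results

We first record the property of sampling that drives the analysis.

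**Lemma 3.1.** Let $\mathcal D$ be a random tensor independent of $R_b$, and put $\mathcal E=R_b\mathcal D-\mathcal D$. For every $\omega$ and all deterministic $\mathcal S,\mathcal T$,
$$\mathbb E\,E_\omega E_\omega^H\preceq\frac{|\mathcal D|_r^2}{b}I,\qquad
|\mathcal S\mathcal E|_r^2\le\frac{\phi(\mathcal S\mathcal S^H)}b|\mathcal D|_r^2,\qquad
|\mathcal E\mathcal T|_r^2\le\frac{\psi(\mathcal T\mathcal T^H)}b|\mathcal D|_r^2 .$$
The corresponding column estimates hold by taking adjoints.

*Proof.* Given $\mathcal D$, the tensor $\mathcal E$ is an average of $b$ independent centered terms. Centering decreases second moments in the semidefinite order. Thus, for each deterministic $K\succeq0$,
$$\mathbb E\,E_\omega KE_\omega^H\preceq\frac pb\sum_a\Pi_a\,\mathbb E\Big[D[t]\Big(\sum_{a'}\Gamma_{a'}K\Gamma_{a'}\Big)D[t]^H\Big]\Pi_a, \tag{3.3}$$
where the expectation on the right is over $\mathcal D$ and a uniform $t$.

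Put $F=\sum_a\Pi_a\,\mathbb E\big[D[t]D[t]^H\big]\Pi_a$. This matrix is block diagonal, and (2.1) gives $p\|F\|_2=|\mathcal D|_r^2$. Taking $K=I$ in (3.3) proves the first estimate. Multiplying that estimate by $S_\omega$ and $S_\omega^H$, and applying $\phi$, proves the second.

For the third, take $K=T_\omega T_\omega^H$ and sum (3.3) over $\omega$. Since
$$\sum_{a'}\Gamma_{a'}\Big(\sum_\omega T_\omega T_\omega^H\Big)\Gamma_{a'}\preceq\frac{\psi(\mathcal T\mathcal T^H)}pI,$$
we obtain $\sum_\omega\mathbb E\,E_\omega T_\omega T_\omega^HE_\omega^H\preceq\psi(\mathcal T\mathcal T^H)F/b$, as required. ∎

Call a stage *regular* if $L_\eta\le L$ and $\|\mathcal Y-\mathcal A\|_2\le\theta$ at its start. In the next three lemmas we assume $\|\mathcal A\|_2\le M$ and condition on all earlier stages.

Let $P_\omega$ and $Q_\omega$ project onto the left and right singular subspaces of $A_\omega$ for singular values above $\eta$. Both $P_\omega$ and $\eta^{-2}(I-P_\omega)A_\omega A_\omega^H(I-P_\omega)$ are bounded above by $g_\eta(A_\omega A_\omega^H)$. The analogous bounds hold on the right. At a regular stage, therefore,
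$$|\mathcal P|_r,\ |\mathcal Q|_c\le\sqrt L,\qquad |(\mathcal I-\mathcal P)\mathcal A|_r,\ |\mathcal A(\mathcal I-\mathcal Q)|_c\le\eta\sqrt L. \tag{3.4}$$

**Lemma 3.2.** At a regular stage, filters satisfying step 2(a) exist and can be found in time polynomial in $n,N,J$.

*Proof.* We have $\phi(\mathcal P)\le L$ and $\|(\mathcal I-\mathcal P)\mathcal Y\|_2\le\eta+\theta\le2\eta$. Thus $\mathcal P$ satisfies the constraints on $\mathcal S$.

Put $\gamma=2^{-J-2}/(pN)$. Suppose that $\mathcal S$ has Hermitian Fourier slices and lies within spectral distance $\gamma$ of $(1-2\gamma)\mathcal P+\gamma\mathcal I$. Then $0\preceq S_\omega\preceq I$ and $\|\mathcal S-\mathcal P\|_2\le2\gamma$. Since $\|\mathcal Y\|_2\le2M$,
$$\phi(\mathcal S)\le L+2\gamma pN\le4L,\qquad \|(\mathcal I-\mathcal S)\mathcal Y\|_2\le2\eta+4\gamma M\le3\eta .$$
The feasible set is therefore a convex subset of the spectral unit ball that contains a ball of radius $\gamma$. Eigenvectors and singular vectors provide separating hyperplanes. The ellipsoid method [15] finds a feasible point in a number of steps polynomial in the dimension and $\log(1/\gamma)$. The same argument applies to $\mathcal T$, using $\mathcal Q$. ∎

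The filters need not be close to $\mathcal P$ and $\mathcal Q$. The next lemma uses only (3.1), which is why no singular value gap is needed.

**Lemma 3.3.** At a regular stage, for any filters satisfying step 2(a), iteration (3.2) gives
$$|\mathcal A-\mathcal X_j|\le27\eta\sqrt L .$$

*Proof.* Since $S_\omega^2\preceq S_\omega$ and $T_\omega^2\preceq T_\omega$, both $\phi(\mathcal S^2)$ and $\psi(\mathcal T^2)$ are at most $4L$.

Put $\mathcal W=\mathcal A(\mathcal I-\mathcal T)$ and $\mathcal G=(\mathcal I-\mathcal S)\mathcal W$. Then $\|\mathcal W\|_2\le3\eta+\theta\le4\eta$, and
$$\mathcal G=\mathcal P\mathcal W+(\mathcal I-\mathcal P)\mathcal A(\mathcal I-\mathcal T)-\mathcal S\mathcal W .$$
By (2.2) and (3.4), $|\mathcal G|_r\le(4+1+8)\eta\sqrt L=13\eta\sqrt L$.

Let $\mathcal D_i=\mathcal A-\mathcal X_i$ and $\mathcal E_i=R_b\mathcal D_i-\mathcal D_i$, using the sample drawn at step $i$. Then $\mathcal Z_i=\mathcal A+\mathcal E_i$, and (3.2) becomes
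$$\mathcal D_{i+1}=\mathcal G-\mathcal E_i\mathcal T-\mathcal S\mathcal E_i(\mathcal I-\mathcal T).$$
Lemma 3.1 and (2.2) yield
$$|\mathcal D_{i+1}|_r\le13\eta\sqrt L+4\sqrt{L/b}\,|\mathcal D_i|_r\le13\eta\sqrt L+\tfrac12|\mathcal D_i|_r .$$
By (2.3) at threshold $\eta$, we have $|\mathcal D_0|_r\le M\sqrt L$. Consequently
$$|\mathcal D_j|_r\le(26\eta+2^{-j}M)\sqrt L\le27\eta\sqrt L.$$
Taking adjoints exchanges $\mathcal S$ with $\mathcal T$ and $\mathcal P$ with $\mathcal Q$, and gives the column bound. ∎

Lemma 3.3 controls an expected covariance, and an individual run may have a much larger residual. Independent repetition and clipping turn it into a bound that holds with high probability.

**Lemma 3.4.** A regular stage ends with $\|\mathcal Y-\mathcal A\|_2\le\theta/2$ with probability at least $1-\delta/J$. Every stage, regular or not, changes $\mathcal Y$ by at most $2\theta$ in spectral norm.

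*Proof.* The second assertion is immediate from step 2(c).

For the first, fix $\omega$ and put $V_l=Z^l_\omega-Y_\omega$. These matrices are independent and identically distributed. Their mean is $A_\omega-Y_\omega$, which has norm at most $\theta$. By Lemmas 3.1 and 3.3, their row and column variances are at most $729L\eta^2/b'\le\theta^2$. Therefore
$$\mathbb E\,V_lV_l^H\preceq2\theta^2I,\qquad \mathbb E\,V_l^HV_l\preceq2\theta^2I .$$
Lemma 2.1(i) and the Cauchy–Schwarz inequality give
$$\|\mathbb E\operatorname{clip}_{2\theta}(V_l)-(A_\omega-Y_\omega)\|_2\le\frac{2\theta^2}{8\theta}=\frac\theta4 .$$
By Lemma 2.1(ii), the clipped average differs from its mean by more than $\theta/4$ with probability at most $n\exp(-q/256)\le\delta/(NJ)$. A union bound over $\omega$ completes the proof. ∎

**Theorem 3.1.** Fix any tiling. Let $\mathcal A\in\mathbb R^{n_1\times n_2\times N}$ satisfy $\|\mathcal A\|_2\le M$, and let $L\ge1$.

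(i) Suppose that $0<\tau\le M$, $L_\tau\le L$ and $0<\varepsilon<1$. With $J=\lceil\log_2(M/(\varepsilon\tau))\rceil$, Algorithm 3.1 reads
$$O\big(L(\varepsilon^{-2}+J^2)\log(nNJ/\delta)\big) \tag{3.5}$$
uniformly random tiles. With probability at least $1-\delta$, its output satisfies
$$\|\mathcal Y-\mathcal A\|_2\le\varepsilon\tau .$$

(ii) With input $\tau=0$ and any $J\ge1$, the algorithm reads $O(LJ^2\log(nNJ/\delta))$ tiles. With probability at least $1-\delta$,
$$\|\mathcal Y-\mathcal A\|_2\le5\max\{\tau_*,2^{-J}M\},\qquad \tau_*=\inf\{s>0:L_s\le L\}.$$

In both cases the running time is polynomial in $n$, $N$ and the sample bound.

*Proof.* (i) At every stage, $L_\eta\le L_\tau\le L$. The first stage is regular because $\|\mathcal A\|_2\le M$. By Lemma 3.4 and induction, all stages halve the error bound with probability at least $1-\delta$. The final error is then at most $2^{-J}M\le\varepsilon\tau$.

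Stage $j$ reads $q(jb+b')$ tiles, and $b'\le730L(1+\tau^2/\theta^2)$. The values of $\theta$ decrease geometrically and all exceed $\varepsilon\tau$. Summation over $j$ gives (3.5).

(ii) Here $\eta=\theta$, so $b'=O(L)$. Let $j_*$ be the first $j<J$ with $2^{-j}M\le\tau_*$, or let $j_*=J$ if there is none. Before stage $j_*$ we have $L_\theta\le L$. The same induction bounds the error after $j_*$ stages by $2^{-j_*}M$. The remaining stages move $\mathcal Y$ by at most $4\cdot2^{-j_*}M$ in total, even if the algorithm stops early.

The time bound follows from Lemma 3.2, since the other steps use only Fourier transforms, matrix products and SVDs. ∎

**Corollary 3.1.** On the success event of Theorem 3.1(i), for every $\omega$,
$$k_\omega((1+\varepsilon)\tau)\le\tilde k_\omega\le k_\omega((1-\varepsilon)\tau),\qquad \|\mathcal A-\widetilde{\mathcal A}\|_2\le(1+\varepsilon)\tau .$$
Corresponding singular value tubes of $\mathcal Y$ and $\mathcal A$ differ by at most $\varepsilon\tau$ in Euclidean norm. If $\mathbb S_\tau$ denotes soft singular value thresholding, then
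$$\|\mathbb S_\tau(Y_\omega)-\mathbb S_\tau(A_\omega)\|_F\le\varepsilon\tau\sqrt{2k_\omega((1-\varepsilon)\tau)}.$$

*Proof.* By Weyl's inequality, corresponding Fourier-domain singular values differ by at most $\varepsilon\tau$. This gives the rank bounds and, by Parseval's identity, the bound on the tubes. The approximation bound follows from $\|\mathcal Y-\widetilde{\mathcal A}\|_2\le\tau$.

Put $\Delta=\mathbb S_\tau(Y_\omega)-\mathbb S_\tau(A_\omega)$. The map $\mathbb S_\tau$ is a proximal map, so it is firmly nonexpansive. Hence
$$\|\Delta\|_F^2\le\operatorname{Re}\langle\Delta,Y_\omega-A_\omega\rangle\le\varepsilon\tau\sqrt{\operatorname{rank}\Delta}\,\|\Delta\|_F.$$
Finally, $\operatorname{rank}\Delta\le\tilde k_\omega+k_\omega(\tau)\le2k_\omega((1-\varepsilon)\tau)$. ∎

In particular, the multi-rank is exact if no singular value lies within $\varepsilon\tau$ of $\tau$.

**Remark 3.1.** The algorithm does not certify the hypothesis $L_\tau\le L$, since an unread tile can change the load. Part (ii) needs no such hypothesis. It attains the accuracy associated with the chosen budget without knowing $\tau_*$.

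### 3.2 Running time polylogarithmic in the tube length

Algorithm 3.1 visits every frequency. For whole slices, this can be avoided by combining it with random dilation [16] and successive refinement of frequency intervals [17]. A bucket may still contain many significant frequencies, so we test candidates in the spectral norm.

**Theorem 3.2.** Let $p=1$, assume the hypotheses of Theorem 3.1(i), and put $\Lambda=J+\log(nN/\delta)$. There is an algorithm that chooses and reads $L\varepsilon^{-2}\Lambda^{O(1)}$ frontal slices and uses $(nL\Lambda/\varepsilon)^{O(1)}$ operations. It returns the nonzero Fourier slices of a real tensor $\mathcal Y$ satisfying $\|\mathcal Y-\mathcal A\|_2\le\varepsilon\tau$ with probability at least $1-2\delta$.

*Proof.* Maintain a set $\Omega$, initially empty, outside which $Y_\omega=0$. Take $S_\omega=T_\omega=0$ outside $\Omega$. The proof of Lemma 3.2 applies to the remaining variables, and all iterates $\mathcal X_i$ vanish outside $\Omega$ in the Fourier domain.

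Before step 2(c), we enlarge $\Omega$ to contain every frequency with $\|A_\omega\|_2>\theta/2$. We then update only the slices in $\Omega$. The others already have error at most $\theta/2$, so the conclusion of Lemma 3.4 is preserved.

Fix a regular stage and $\omega\notin\Omega$ with $\sigma=\|A_\omega\|_2>\theta/2$. Regularity gives $\sigma\le\theta$. Let $x,y$ be leading left and right singular vectors of $A_\omega$. We describe a round that finds $\omega$ with probability at least $1/2$. Repeating it $\lceil\log_2(NJ/\delta)\rceil$ times per stage adds at most $\delta$ to the total failure probability.

*Forming buckets.* Run (3.2) afresh and put $\mathcal D=\mathcal A-\mathcal X_j$. Then $D_\omega=A_\omega$ and $|\mathcal D|^2\le v:=729L\eta^2$. Set
$$H=\lceil\log_2N\rceil,\qquad \gamma=\frac1{80(H+1)},\qquad B=\Big\lceil\frac{4(H+1)v}{\gamma^2\theta^2}\Big\rceil .$$
Draw $\kappa$ uniformly from the units modulo $N$. For each $\beta\in(16B)^{-1}\mathbb Z/\mathbb Z$, define
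$$U[s]=\frac1B\sum_{u=0}^{B-1}e(-\beta u)D[s+\kappa u]=\sum_\xi w(\kappa\xi/N-\beta)\,e(\xi s/N)D_\xi,$$
where $w(z)=B^{-1}\sum_{u=0}^{B-1}e(uz)$.

The algorithm processes every $\beta$. For the analysis, take the one nearest to $\kappa\omega/N$. Its distance from $\kappa\omega/N$ is at most $1/(32B)$, so the weight $w_0$ of frequency $\omega$ satisfies $0.9\le|w_0|\le1$.

For $\xi\ne\omega$, the point $z=\kappa(\xi-\omega)/N$ is uniform among the reduced fractions modulo one with some denominator $Q\mid N$. There are at least $Q/(H+1)$ of these, because $Q$ has at most $H$ distinct prime factors. The weight of $\xi$ has squared modulus at most $\min\{1,(B\operatorname{dist}(z,\mathbb Z))^{-2}\}$. Its mean square is therefore at most
$$\frac{2(H+1)}Q\sum_{i\ge1}\min\Big\{1,\frac{Q^2}{B^2i^2}\Big\}\le\frac{4(H+1)}B .$$

Write $U[s]=w_0e(\omega s/N)A_\omega+W[s]$. Averaging over $\mathcal D$, $\kappa$ and uniform $s$, identity (2.1) gives
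$$\mathbb E\|W[s]^Hx\|_2^2,\ \mathbb E\|W[s]y\|_2^2\le\gamma^2\theta^2 .$$
Put $\widetilde U[s]=\operatorname{clip}_{\theta/\gamma}(U[s])$. By Lemma 2.1(i),
$$\mathbb E\big|x^H\widetilde U[s]y-w_0\sigma e(\omega s/N)\big|\le\gamma\theta+\frac{(2\theta)^2}{4\theta/\gamma}=2\gamma\theta. \tag{3.6}$$

*Testing frequencies.* Let $m=\lceil400\gamma^{-2}\log(512nN)\rceil$. At each level $h=0,\dots,H$, independently draw $s$ uniformly from $\mathbb Z_N$ and $u_1,\dots,u_m$ uniformly from $\{0,\dots,2^h-1\}$. For $z$ in the grid $G_h=2^{-h-5}\mathbb Z/\mathbb Z$, set
$$F_h(z)=\frac1m\sum_{i=1}^me(-zu_i)\widetilde U[s+u_i].$$
Say that $z$ *passes* if $\|F_h(z)\|_2\ge0.3\theta$.

Let $z_h\in G_h$ be nearest to $\omega/N$. The phase errors $2\pi u_i\operatorname{dist}(z_h-\omega/N,\mathbb Z)$ are below $0.1$. By Markov's inequality, the sample average of the error in (3.6) exceeds $0.1\theta$ with probability at most $20\gamma$. Thus, with probability at least $3/4$, all levels satisfy
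$$\|F_h(z_h)\|_2\ge0.81\sigma-0.1\theta\ge0.3\theta .$$

Let $\bar F_h$ be the corresponding average over all $0\le u<2^h$. The grids have at most $128N$ points altogether. By Lemma 2.1(ii), with probability at least $3/4$, we have $\|F_h(z)-\bar F_h(z)\|_2\le0.1\theta$ at all of them. Parseval's identity gives
$$\sum_{z\in G_h}\|\bar F_h(z)\|_F^2\le32n\theta^2/\gamma^2 .$$
On this event, at most $800n/\gamma^2$ points pass at each level.

*Searching.* Test all points of $G_0$. At level $h+1$, test only points within $2^{-h-5}$ of a point that was tested and passed at level $h$. Abandon the bucket if more than $800n/\gamma^2$ points pass at some level. For each final survivor $z$, add the integer nearest to $Nz$, modulo $N$, to $\Omega$.

Both events above hold with probability at least $1/2$. In that case every $z_h$ is tested and passes, so $\omega$ is found.

All buckets use the same $s$ and $u_i$. A round therefore reads at most $jb+Bm(H+1)$ slices and adds $O(Bn/\gamma^2)$ frequencies. Since $\eta/\theta\le1/\varepsilon$, we have $B=O(L\varepsilon^{-2}(H+1)^3)$. The sample and time bounds follow. Taking the real part at most doubles the number of nonzero Fourier slices. ∎

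## 4 Lower bounds and examples

### 4.1 Lower bounds

An algorithm may now choose tiles adaptively and use unlimited computation. We say that it *solves* a class of tensors if, for each member, it achieves $\|\mathcal Y-\mathcal A\|_2\le\varepsilon\tau$ with probability at least $2/3$. Let $L\ge1$, $\tau>0$ and $0<\varepsilon<1$.

**Theorem 4.1.** Fix any tiling and suppose that $L/\varepsilon^2\ge C\max\{p_1,p_2\}$. An algorithm solving the class $\{L_\tau\le L,\ \|\mathcal A\|_2\le\sqrt L\,\tau\}$ must read at least $c\min\{L/\varepsilon^2,pN\}$ tiles in the worst case.

*Proof.* By symmetry, assume $p_1\le p_2$. We use tensors supported on one fixed row and one fixed column from each group. A tile then reveals a single real number.

Let $C_0$ be a large constant and put $d_0=\min\{L/(4C_0^2\varepsilon^2),\,p\lceil N/2\rceil\}$. The hypothesis ensures $d_0\ge p_2$. Choose positive integers $\rho\le p_1$ and $m\le\lceil N/2\rceil$ such that $d=\rho p_2m$ lies in $[d_0/2,d_0]$. One can take $m=1$ if $d_0<p$, and $\rho=p_1$ otherwise.

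Put $h=\lfloor p_1/\rho\rfloor$ and $\alpha=C_0\varepsilon\tau/\sqrt{hp_2}$. For $0\le\omega<m$, let $\Xi_\omega\in[-1,1]^{\rho\times p_2}$ have independent uniform entries. Let $A_{\pm\omega}$ consist of $h$ stacked copies of $\alpha\Xi_\omega$, padded with zeros. Set all other Fourier slices to zero. This tensor is real, and
$$|\mathcal A|^2\le2pmp_2\alpha^2\le4C_0^2\varepsilon^2\tau^2d\le L\tau^2,\qquad \|\mathcal A\|_2\le C_0\varepsilon\tau\sqrt\rho\le\sqrt L\,\tau .$$
By (2.3), it belongs to the class.

Averaging the $h$ copies in a successful output estimates each $\Xi_\omega$ to spectral error $\sqrt{p_2}/C_0$. The vector $\xi\in\mathbb R^d$ of all coefficients is therefore estimated with squared error at most $d/C_0^2$.

Suppose that the algorithm makes at most $d/2$ queries, and fix its internal randomness. If $\xi$ were standard Gaussian, its conditional law given the answers would be standard Gaussian on an affine subspace of dimension $d'\ge d/2$. The probability of the required accuracy would be at most
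$$\mathbb P\{\chi^2_{d'}\le2d'/C_0^2\}\le(6/C_0^2)^{d/4}.$$
The uniform density on $[-1,1]^d$ is at most $3^d$ times the Gaussian density. The actual success probability is thus at most $3^d(6/C_0^2)^{d/4}$, which is below $2/3$ for large $C_0$. ∎

For whole slices, the logarithm of the dimensions is also necessary.

**Theorem 4.2.** Let $p=1$, $n_0=\min\{n_1,n_2\}$ and $\ell=\log(2n_0N)$. Suppose that $N\ge C\ell$ and $L\ge100\varepsilon^2$. An algorithm solving the class $\{L_\tau\le L,\ \|\mathcal A\|_2\le6\tau\}$ must read at least $c\min\{L\ell/\varepsilon^2,N\}$ frontal slices in the worst case.

*Proof.* Define $0<\beta\le1$ by $\beta^{-2}=\min\{L/(100\varepsilon^2),\,N/(C\ell)\}$, and put $\alpha=10\varepsilon\tau/\beta$. Choose $(i_0,\omega_0)$ uniformly subject to $1\le i_0\le n_0$ and $0<\omega_0<N/2$.

Let $A[t]$ be diagonal with entries $\alpha x_i(t)$, where the $x_i(t)$ are conditionally independent signs. Their mean is $\beta\cos(2\pi\omega_0t/N)$ for $i=i_0$, and zero otherwise. By (2.1), $|\mathcal A|=\alpha\le\sqrt L\,\tau$, so $L_\tau\le L$.

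The diagonal Fourier coefficients have mean $5\varepsilon\tau$ at $(i_0,\pm\omega_0)$ and mean zero elsewhere. Since $N\beta^2\ge C\ell$, Hoeffding's inequality places all of them within $\varepsilon\tau$ of their means with probability at least $0.9$. On this event, $\mathcal A$ belongs to the class. The largest diagonal coefficient in modulus of a successful output, over $0<\omega<N/2$, then identifies $(i_0,\omega_0)$. The pair is thus recovered with probability at least $0.6$.

Given the pair, each new slice has Kullback–Leibler divergence at most $\beta^2$ from a slice of unbiased signs. By the chain rule, $K$ adaptive queries carry at most $K\beta^2$ nats of information about the pair. Fano's inequality gives
$$K\beta^2\ge0.6\log\big(n_0\lfloor(N-1)/2\rfloor\big)-\log2\ge c\ell .$$
Substituting the value of $\beta$ proves the claim. ∎

Take $n_1=n_2$, $M=6\tau$ and $\delta=1/3$ in Theorem 3.1, and read the whole tensor when that is cheaper. Under the hypotheses of Theorem 4.2, the optimal number of slices is then
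$$\Theta\big(\min\{N,\ L\varepsilon^{-2}\log(nN)\}\big).$$

### 4.2 Sampling entries

Define the soft total rank
$$d_\tau=\sum_{\omega,i}\min\{\sigma_i(A_\omega)^2/\tau^2,1\}.$$
It is the trace of both $\sum_\omega g_\tau(A_\omega A_\omega^H)$ and $\sum_\omega g_\tau(A_\omega^HA_\omega)$. Suppose that, in each of these two matrices, the largest diagonal entry is at most $\mu$ times the average diagonal entry. For entry sampling,
$$L_\tau\le\mu\max\{n_1,n_2\}\,d_\tau .$$
When $\mu$ is bounded and $d_\tau=O(\sum_\omega k_\omega(\tau))$, the sample size (3.5) for fixed $\varepsilon$ is within logarithmic factors of the storage needed for the truncated t-SVD factors.

For a matrix, take $N=1$ and $\tau=\sigma_{k+1}(A)>0$, and let $A_k$ be a best rank-$k$ approximation. Given this threshold and the bounds required by Theorem 3.1(i),
$$O\Big(\mu n\Big(k+\frac{\|A-A_k\|_F^2}{\sigma_{k+1}^2}\Big)(\varepsilon^{-2}+J^2)\log\frac{nJ}\delta\Big)$$
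entries suffice for the rank-$k$ truncation of $Y$ to have error at most $(1+2\varepsilon)\sigma_{k+1}$. In contrast with [6], the dependence on $k$ is linear, and neither a gap nor an entrywise bound on the tail is needed.

### 4.3 Sampling frontal slices

For $p=1$,
$$d_\tau/\min\{n_1,n_2\}\le L_\tau\le d_\tau .$$
For a single tube the two sides agree. If $k\tau^2$ is the energy outside the $k$ largest Fourier coefficients, then $L_\tau\le2k$. Theorem 3.1 recovers the $\ell_\infty/\ell_2$ guarantee, although [8] has better logarithmic factors in this scalar case.

For matrix slices, the load can be much smaller than $d_\tau$. Let $n_1=n_2=N$, and let $\mathcal A^{(t)}$ be the $t$-th power of the cyclic shift matrix. Every tube has a flat spectrum. The matrices $A_\omega/N$ are mutually orthogonal rank-one projectors, so $d_\tau=N$ and $L_\tau=1$ for $0<\tau\le N$.

The saving persists for slices of full rank. Prescribe arbitrary singular values, and draw the singular vectors independently from Haar measure, subject to conjugate symmetry. The matrices $g_\tau(A_\omega A_\omega^H)$ and $g_\tau(A_\omega^HA_\omega)$ have norm at most one, and their means are multiples of the identity. The matrix Chernoff bound [14, Theorem 1.1], applied to $0\le\omega\le N/2$, gives
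$$L_\tau=O\big(d_\tau/\min\{n_1,n_2\}+\log n\big)$$
with probability at least $1-1/n$. For square slices of soft rank $O(k)$ each and fixed $\varepsilon$, about $1+kN/n$ frontal slices therefore suffice, up to logarithmic factors.

## 5 Conclusion

Given bounds on the load and the spectral norm, the fixed-threshold t-SVD problem can be solved for an arbitrary tensor from a number of samples linear in the load bound. One argument covers entries, blocks and whole frontal slices. In the ranges of Theorems 4.1 and 4.2, adaptive sampling can improve the worst-case count only by logarithmic factors.

These results concern sample size and asymptotic cost. The constants are large, and each stage solves a semidefinite feasibility problem, so no practical speedup over [3] is claimed when the whole tensor is available. It remains open whether plain thresholding can replace the filters, and whether the term $J^2$ can be removed.
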